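# Ranking a Crowd of Awakening Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Awakening Crowd of Experts* (ACE) problem of Lunghi et al. (2026), one expert joins at each of $T$ rounds and the learner competes with the best ordering of the experts. With adversarial rewards, every learner loses a constant fraction of the attainable reward. The benchmark is a whole ordering, yet only its first awake expert is ever scored. We ask what happens when the whole list is scored, with position $j$ receiving attention $w_j$.

With full feedback, we show that the lost fraction can be made to vanish *if and only if* $\sum_j w_j=\infty$. For a page of $k$ slots with $1\ll k\ll T$, the minimax regret is $(1+o(1))\,T\sqrt{k/2}$. When only clicks are observed, the threshold for pages moves from $k\to\infty$ to $k/\ln T\to\infty$. For attention that decays at least as fast as Zipf's law, the minimax regret per round under clicks is, up to constants, the attention of the first $\ln T$ positions. For $w_j=1/j$ this gives total regret $\Theta(T\ln\ln T)$, attained by ignoring all but a $\Theta(1/\ln^2T)$ fraction of the crowd.

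## 1. Introduction

In the *sleeping experts* problem (Kleinberg et al., 2010), the set of available experts changes over time, and the learner is compared with the best fixed ordering. The general guarantees are vacuous when there are as many experts as rounds. Lunghi et al. (2026) study this regime under the assumption that one expert awakens per round and stays forever. They obtain regret $\widetilde{\mathcal O}(T^{2/3})$ for stochastic rewards. For adversarial rewards, they prove that the $\alpha$-regret is linear in $T$ for every constant $\alpha$.

Their learner follows one expert per round, so everything below the top of the ordering is irrelevant. In this paper, the learner publishes a ranking of all the awake experts, and both learner and benchmark are scored on the entire list. We ask:

*How far down the list must attention reach for an adversarial crowd to become learnable?*

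A longer list helps the benchmark, which can place each newcomer at any depth with full knowledge of the future. On the other hand, the benchmark can make only one insertion per round. We show that this restriction wins once attention is spread widely enough, and that the required spread depends on the feedback.

### 1.1. Motivating Applications

ACE was motivated by comment threads, Q&A sites and product reviews. These platforms show lists, and readers look at lower positions less often. The standard description is the *position-based model* (Richardson et al., 2007), in which position $j$ is examined with probability $w_j$. A platform that can evaluate every item for every visitor has *full feedback*. One that only records the votes of its visitors has *click feedback*.

### 1.2. Summary of Contributions and Techniques

Let $W(n)=w_1+\dots+w_n$. The largest possible total reward is of order $TW(T)$, and we call the crowd *learnable* if the minimax regret is $o(TW(T))$. A *page* of $k$ slots has $w_j=\mathbb 1\{j\le k\}$. A profile is *steep* if $jw_j$ is non-increasing. For these two families we obtain the following minimax regrets.

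| Profile | Full feedback | Click feedback |
|---|---|---|
| Page of $k\le\sqrt T$ slots | $\Theta(T\sqrt k)$ | $\Theta(T\min\{k,\sqrt{k\ln T}\})$ |
| Any steep profile | $\Theta(T)$ | $\Theta(T\,W(\ln T))$ |
| Zipf, $w_j=1/j$ | $\Theta(T)$ | $\Theta(T\ln\ln T)$ |

#### 1.2.1. Full Feedback

We prove that a fixed profile is learnable if and only if $\sum_jw_j$ diverges, however slowly. Our algorithm gives every newcomer the largest admissible weight. This costs one unit of potential per arrival, regardless of the size of the crowd or of the page.

For long pages the algorithm is optimal *including the leading constant*. The matching lower bound orders the experts by deadlines, each placed at the maximum of a random walk with drift.

#### 1.2.2. Click Feedback

With clicks, the criterion becomes $W(\ln T)=o(W(T))$: the first $\ln T$ positions must hold a vanishing share of the attention. We prove this for pages, for steep profiles, and for all profiles with $W(T)/\ln T\to\infty$. These cases include every power law.

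The lower bound hides good experts at $\Theta(\ln T)$ scales of age, so that searching for them costs more than it earns. The upper bound combines a log-barrier method with random subsampling. Discarding experts moves the survivors up the list, and under a steep profile this makes up for nearly all the discarded reward.

### 1.3. Related Works

The closest work is Lunghi et al. (2026), whose adversarial setting is our page with $k=1$ and full feedback. Growing pools with one prediction per round are studied by Shalizi et al. (2011), Gofer et al. (2013), and Mourtada & Maillard (2017). We borrow from this literature the idea of inserting newcomers into a running exponential-weights algorithm. Shayestehmanesh et al. (2019) treat shrinking pools. Ghalme et al. (2021) and Zheng et al. (2026) treat stochastic bandits with arriving arms.

For a fixed catalogue, Suehiro et al. (2012) and Ailon (2013) study adversarial ranking with full feedback. Chen et al. (2022) obtain regret $\mathcal O(k\sqrt{nT})$ in an adversarial position-based model with $n$ items and $k$ positions.

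Several of our tools are known. Weight capping comes from Herbster & Warmuth (2001) and Warmuth & Kuzmin (2008). Projections under submodular constraints are used by Suehiro et al. (2012), and the log-barrier for bandit feedback by Foster et al. (2016) and Wei & Luo (2018). Our click lower bound applies the change of measure of Auer et al. (2002) at many scales at once. A related cost of protecting arms at many scales appears in Lattimore (2015).

## 2. A Ranked Crowd of Awakening Experts

### 2.1. The Ranked ACE Problem

A *profile* is a known sequence $1=w_1\ge w_2\ge\dots\ge0$. We extend $W$ to $[0,\infty)$ by linear interpolation, so that it is concave and $W(0)=0$. The size $k\le T$ of a page may depend on $T$.

Expert $t$ awakens at round $t$. An adversary fixes in advance the rewards $X_{i,t}\in[0,1]$ for $i\le t\le T$. At round $t$, the learner draws a ranking $\pi_t$ of $[t]$, where $\pi_t(i)$ is the position of expert $i$. We call $w_{\pi_t(i)}$ the *exposure* of $i$. The learner earns $\sum_{i\le t}w_{\pi_t(i)}X_{i,t}$.

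**Full feedback.** The learner then observes $X_{i,t}$ for all $i\le t$.

**Click feedback.** Each position $j$ is examined independently with probability $w_j$. The learner observes $C_{i,t}$, which equals $X_{i,t}$ if the position of $i$ is examined and $0$ otherwise.

### 2.2. Learning Goal

An ordering $\sigma$ of $[T]$ induces a ranking $\sigma_t$ of $[t]$ at each round, and earns $G(\sigma)=\sum_t\sum_{i\le t}w_{\sigma_t(i)}X_{i,t}$. The regret of a policy is

$$\max_\sigma G(\sigma)-\mathbb E\sum_{t}\sum_{i\le t}w_{\pi_t(i)}X_{i,t}.$$

We denote its minimax values by $R_T^{\rm full}$ and $R_T^{\rm click}$. Suppose that the crowd is learnable and that $\max_\sigma G(\sigma)\ge\beta TW(T)$ for a constant $\beta>0$. Then the competitive ratio tends to $1$, and the learner does not need to know $\beta$.

We use two structural facts. First, $\sigma_t(i)$ is non-decreasing in $t$, because arrivals can only push an expert down. Second, the feasible exposures have a classical description.

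**Fact 2.1** (Rado, 1952; Edmonds, 1970). *For a finite set $S$, let*

$$\mathcal P(S)=\Big\{b\in\mathbb R_{\ge0}^S:\ \sum_{i\in A}b_i\le W(|A|)\ \text{ for all }A\subseteq S\Big\}.$$

*The expected exposure vectors of random rankings of $S$ are exactly the $v\in\mathcal P(S)$ with $\sum_iv_i=W(|S|)$. Every $b\in\mathcal P(S)$ satisfies $b\le v$ for some such $v$.*

### 2.3. Existing Results

Running Hedge over all $T!$ orderings, as in Kleinberg et al. (2010), gives the vacuous bound $\mathcal O(TW(T)\sqrt{\ln T})$. For pages with full feedback, one can combine capping with fixed share (see, *e.g.*, Yuan, 2020). The usual analysis charges $\ln T$ for each expert that enters the benchmark's page. This gives $\mathcal O(T\sqrt{k\ln T})$, which is vacuous for $k\le\ln T$. The click bound of Chen et al. (2022) concerns a static list and is vacuous for $n=T$.

## 3. Ranking With Full Feedback

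### 3.1. Lower Bounds on the Regret

We give one lower bound for all profiles and a sharp one for pages.

**Proposition 3.1** (Lower Bounds for Full Feedback). *Let $T\ge4$ and $h=\lfloor T/4\rfloor$. For every profile,*

$$R_T^{\rm full}\ge\frac T{64}\Big(\sum_{j\le h}(w_j-w_h)^2\Big)^{1/2}.\tag{1}$$

*For a page with $k\to\infty$ and $k/T\to0$,*

$$R_T^{\rm full}\ge(1-o(1))\,T\sqrt{k/2}.\tag{2}$$

*Proof Sketch.* Both bounds use fair coin flips as rewards, so all learners earn the same in expectation. For (1), the ordering pairs consecutive experts and sends the less lucky one of each pair to the bottom. For (2), each expert pays a rent of about $1/2+1/\sqrt{8k}$ per round on the page, and its deadline is the round at which its profit peaks. The average stay is $k$ rounds, so sorting by deadline nearly implements all the stays at once. See Appendix A for the complete proof. $\square$

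### 3.2. An Upper Bound With the Optimal Constant for Pages

Every profile is a mixture of pages. Algorithm 1 keeps one weight vector $q^k$ for each page size $k$. The vector $q^k$ is first used at round $k+1$, starting from $(1,\dots,1)\in\mathbb R^k$. The algorithm does not need to know $T$.

---
**Algorithm 1** Layered Capped Weights

At each round $t$:

1. For each $k<t$, set $p^k\leftarrow\frac k{k+1}(q^k,1)\in\mathbb R^t$.
2. Draw $\pi_t$ with expected exposure $w_t\mathbf 1+\sum_{k<t}(w_k-w_{k+1})\,p^k$.
3. For each $k<t$, set $q_i^k\leftarrow\min\{1,\ c_k\,p_i^k\,e^{\eta_kX_{i,t}}\}$, where $\eta_k=\sqrt{8/k}$ and $c_k$ is chosen so that $\sum_iq_i^k=k$.

---

**Theorem 3.2** (Upper Bound for Full Feedback). *The regret of Algorithm 1 is at most*

$$\sum_{k<T}(w_k-w_{k+1})(T-k)\sqrt{k/2}\ \le\ \frac T{\sqrt2}\sum_{j\le T}\frac{w_j-w_T}{\sqrt j}.$$

*Proof Sketch.* We track the sum of $\ln(1/q_i^k)$ over the benchmark's top $k$ experts. Only the newcomer can enter this set. It enters with weight $1$, so the exchange is free. Rescaling the weights then costs $k\ln(1+1/k)\le1$. See Appendix A for the complete proof. $\square$

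**Corollary 3.3** (Learnability With Full Feedback).

1. *A fixed profile is learnable if and only if $\sum_jw_j=\infty$.*
2. *Pages are learnable if and only if $k\to\infty$. Their minimax regret is $\Theta(T\sqrt k)$ for $k<\lfloor T/4\rfloor$, and $(1+o(1))T\sqrt{k/2}$ for $1\ll k\ll T$.*
3. *The minimax regret is $\Theta(T)$ for steep profiles. For $w_j=j^{-\gamma}$, it is $\Theta(T)$ if $\gamma>1/2$ and $\Theta(T^{3/2-\gamma})$ if $0<\gamma<1/2$.*

*Proof.* If $\sum_jw_j<\infty$, then $w_h\to0$, and (1) gives regret $\Omega(T)=\Omega(TW(T))$. If the series diverges, use $\sum_{j\le T}w_j/\sqrt j\le W(n)+W(T)/\sqrt n$, which holds for every $n$. It shows that the bound of Theorem 3.2 is $o(TW(T))$. The other claims follow by substitution, noting that steep profiles satisfy $w_j\le1/j$. $\square$

## 4. Ranking With Click Feedback

### 4.1. The First $\ln T$ Positions Cannot Be Learned

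With clicks, the learner must spend exposure to learn about an expert. The next result quantifies this cost.

**Proposition 4.1** (Lower Bound for Click Feedback). *There is an absolute constant $T_0$ such that, for all $T\ge T_0$, all profiles, and all integers $k\in[\ln T,\sqrt T]$,*

$$R_T^{\rm click}\ge\frac T{800}\sqrt{\frac{\ln T}k}\,\Big(W(k)-\big(W(T)-W(T/2)\big)\Big).$$

*Proof Sketch.* Early experts have reward $1/2$. Later experts are slightly worse, except that a few become better for a while, at one of $\Theta(\ln T)$ scales of age. The benchmark knows who they are and keeps order $k$ of them at the top. Exposing an expert tests only one scale, and we tune the gaps so that these tests never repay their cost. See Appendix B for the complete proof. $\square$

### 4.2. A Matching Upper Bound for Pages and Steep Profiles

#### 4.2.1. Why Ignore Most of the Crowd?

Our base method has regret of order $T\sqrt{W(T)\ln T}$. This is optimal for pages with $\ln T\le k\le\sqrt T$, but vacuous for Zipf's law, where $W(T)\sim\ln T$.

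Suppose that each expert is admitted with probability $\theta$. An admitted expert that the benchmark holds at position $j$ moves to about position $\theta j$. Under Zipf's law, its expected exposure is then about $\theta\cdot\frac1{\theta j}=w_j$. Thus subsampling loses only the attention of the first $1/\theta$ positions, while the cost of learning falls by a factor $\sqrt\theta$. For a general profile, we measure the loss by

$$\Lambda(\theta)=\sum_{j\le T}(w_j-\widetilde w_j)_+,\qquad\widetilde w_j=\theta\,\mathbb E\big[w_{1+{\rm Bin}(j-1,\theta)}\big].$$

#### 4.2.2. The Algorithm and Its Guarantees

---
**Algorithm 2** Subsampled Log-Barrier Ranking

**Require:** $\theta\in(0,1]$. Set $\eta=\min\{1/2,\sqrt{\theta\ln T/W(T)}\}$ and $S=\varnothing$.

At each round $t$:

1. With probability $\theta$, add expert $t$ to $S$ and set $y_t\leftarrow1$.
2. Compute $b\leftarrow\arg\min_{b\in\mathcal P(S)}\sum_{i\in S}(y_ib_i-\ln b_i)$.
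3. Draw a ranking of $S$ with expected exposure $v\ge b$. Place all other experts below $S$.
4. For each $i\in S$, set $y_i\leftarrow1/b_i-\eta\,C_{i,t}/v_i$.

---

**Theorem 4.2** (Upper Bound for Click Feedback). *For $T\ge2$ and every profile, the regret of Algorithm 2 is at most*

$$T\Big(1+\Lambda(\theta)+2\sqrt{\theta\,W(T)\ln T}\Big).$$

*Moreover, $\Lambda(1)=0$, and $\Lambda(\theta)\le W(1/\theta)$ for steep profiles.*

*Proof Sketch.* We use the potential $\sum_i(a_iy_i-\ln y_i)$, where $a$ is a smoothed version of the benchmark's exposure vector. Since experts only sink in the benchmark, the changes of $a$ are free. Each admitted expert costs $\ln T$, once. See Appendix B for the complete proof. $\square$

**Corollary 4.3** (Learnability With Click Feedback).

1. *For pages with $k\le\sqrt T$, $R_T^{\rm click}=\Theta(T\min\{k,\sqrt{k\ln T}\})$.*
2. *For steep profiles, $R_T^{\rm click}=\Theta(T\,W(\ln T))$.*
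3. *A page, a steep profile, or a profile with $W(T)/\ln T\to\infty$ is learnable if and only if $W(\ln T)=o(W(T))$.*

*Proof.* For the first claim, use Theorem 4.2 with $\theta=1$, the trivial bound $kT$, and Proposition 4.1 with parameter $\max\{k,\lceil\ln T\rceil\}$.

For the second, $w_j\le1/j$ gives $W(T)-W(T/2)\le\ln2$. Since $W(\ln T)\ge1$, Proposition 4.1 with $k=\lceil\ln T\rceil$ yields the lower bound. For the upper bound, let $n=\lceil1+\ln T\rceil\ge W(T)$ and $\theta=n^{-2}$. The regret is then at most $T(3+W(n^2))$. Steepness gives $nw_{mn}\le w_m$, so

$$W(n^2)\le W(n)+\sum_{m=1}^{n-1}nw_{mn}\le2W(n)\le2W(\ln T)+4.$$

For the third, suppose that $W(T)/\ln T\to\infty$, which covers pages with $k>\sqrt T$. Then $W(\ln T)\le\ln T=o(W(T))$, and $\theta=1$ gives learnability. The remaining cases follow from the first two claims. $\square$

## 5. Open Problems: Critical and Irregular Profiles

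Two gaps remain. With full feedback, we have characterized learnability for every fixed profile, but not the rate. For $w_j=j^{-1/2}$, our bounds are $\Omega(T\sqrt{\ln T})$ and $\mathcal O(T\ln T)$. With clicks, our characterization does not cover profiles that are neither steep nor pages and for which $W(T)/\ln T$ does not diverge.

*What is the minimax regret at the exponent $1/2$, and which of these irregular profiles are learnable from clicks?*

## A. Omitted Proofs for Full Feedback

All our lower bounds draw the rewards at random before the first round. A bound on the average regret then holds for some fixed reward table.

### Proof of Proposition 3.1, Inequality (1)

Let $N=\lfloor T/2\rfloor$. Rewards are zero at odd rounds and independent fair bits at even rounds. Every policy earns $\sum_{n\le N}W(2n)/2$ in expectation.

In each pair $\{2m-1,2m\}$, designate a winner and a loser. List the winners from newest to oldest, followed by the losers from oldest to newest. At round $2n\ge2m$, pair $m$ occupies positions $n-m+1$ and $n+m$, whatever the designations. It therefore contributes

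$$\sum_{n=m}^N\frac{w_{n-m+1}+w_{n+m}}2\,(X_{2m-1,2n}+X_{2m,2n})\ \pm\ \sum_{n=m}^N\frac{w_{n-m+1}-w_{n+m}}2\,(X_{2m-1,2n}-X_{2m,2n}),$$

where the designation sets the sign. The first sums, added over $m$, have the same expectation as the learner's reward.

Choose each sign in hindsight. Khintchine's inequality states that $\mathbb E|\sum_ja_j\xi_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\xi_j$ (Szarek, 1976). It gives

$$R_T^{\rm full}\ge\frac14\sum_{m=1}^N\Big(\sum_{j=1}^{N-m+1}(w_j-w_{j+2m-1})^2\Big)^{1/2}.$$

There are at least $h/2\ge T/16$ integers $m\in[h/2,h]$. Each satisfies $N-m+1\ge h$ and $w_{j+2m-1}\le w_h$. This proves (1). $\square$

### Proof of Proposition 3.1, Inequality (2)

Let all rewards be independent fair bits, extended beyond round $T$. Set $Z_i(n)=\sum_{a=0}^{n-1}(X_{i,i+a}-1/2)$. An ordering keeps expert $i$ on the page for an initial stretch of $m_i\ge0$ rounds of its life. Its reward exceeds the expected reward of any policy by $\sum_iZ_i(m_i)$.

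**Choosing the deadlines.** Let $B$ be a standard Brownian motion. The maximum of $B(s)-\mu s$ over $s\ge0$ is exponential with mean $1/(2\mu)$. Differentiating in $\mu$ shows that its almost surely unique maximizer $\tau$ has mean $1/(2\mu^2)$. For $\mu=1/\sqrt2$, we get $\mathbb E\tau=1$ and $\mathbb EB(\tau)=\sqrt2$.

Now restrict the maximization to $[0,M]$. By monotone convergence, the two means approach these values as $M\to\infty$. Brownian scaling lets us normalize the first mean to exactly $1$. Hence, for every $\zeta>0$, there are $\mu>0$ and $M\ge1$ such that the maximizer $\tau$ over $[0,M]$ has $\mathbb E\tau=1$ and $\mathbb EB(\tau)\ge\sqrt2-\zeta$.

Let $n_i$ be the first maximizer of $2Z_i(n)-\mu n/\sqrt k$ over integers $0\le n\le Mk$. The $n_i$ are i.i.d. By Donsker's theorem, $(n_i/k,\,2Z_i(n_i)/\sqrt k)$ converges in law to $(\tau,B(\tau))$. It is bounded in $L^2$ by Doob's inequality, so

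$$\mathbb En_i=(1+o(1))k,\qquad\mathbb EZ_i(n_i)\ge\tfrac12\big(\sqrt2-\zeta-o(1)\big)\sqrt k.\tag{3}$$

Order the experts by decreasing deadline $e_i=i+n_i-1$. The $k$ experts $e_i+2,\dots,e_i+k+1$ all have later deadlines than $i$. Hence $m_i\le n_i+k\le2Mk$.

**The deadlines are nearly met.** Fix $\varepsilon\in(0,1)$ and let $\Delta=\lceil\varepsilon k\rceil$. Define $N(t,s)=|\{j\le t:e_j\ge s\}|$. This is a sum of independent indicators, with mean $\mathbb E(n_1+t-s)_+$ when $s\ge Mk$. For $t\ge3Mk$ and large $k$,

$$\mathbb EN(t,t-\Delta)=\mathbb En_1+\Delta\ge\Big(1+\frac\varepsilon2\Big)k,$$

$$\mathbb EN(t,t+\Delta)\le\Big(1-\frac\Delta{Mk}\Big)\mathbb En_1\le\Big(1-\frac\varepsilon{2M}\Big)k.$$

Fix $i\in[3Mk,\,T-3Mk]$. By Chernoff's bound and a union bound, with probability $1-e^{-\Omega(k)}$ we have

$$N(t,t-\Delta)\ge k\ge N(t,t+\Delta)\quad\text{for all }t\in[i,\,i+2Mk].$$

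On this event, at round $e_i+\Delta+1$ at least $k$ awake experts outrank $i$, so $m_i\le n_i+\Delta$. If $n_i>\Delta$, then at round $e_i-\Delta$ at most $k$ awake experts, including $i$, have deadline at least $e_i$. So $i$ is still on the page, and $m_i\ge n_i-\Delta$. In all cases $|m_i-n_i|\le\Delta$.

**Putting everything together.** Cover $[0,2Mk]$ by at most $3M/\varepsilon$ windows $[\ell\Delta,(\ell+2)\Delta]$. Any two points at distance at most $\Delta$ share a window. By Doob's $L^4$ inequality, the oscillation of $Z_i$ on a window has fourth moment $\mathcal O(\Delta^2)$. The exceptional event contributes at most $Mke^{-\Omega(k)}$. Therefore

$$\mathbb E|Z_i(m_i)-Z_i(n_i)|\le C(M\varepsilon)^{1/4}\sqrt k+o(1)$$

for an absolute constant $C$. Each of the remaining $\mathcal O(Mk)=o(T)$ experts has $\mathbb E|Z_i(m_i)|=\mathcal O(\sqrt{Mk})$, again by Doob's inequality. Together with (3), this gives

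$$\liminf\frac{R_T^{\rm full}}{T\sqrt k}\ge\frac{\sqrt2-\zeta}2-C(M\varepsilon)^{1/4}.$$

Let $\varepsilon\to0$ and then $\zeta\to0$. $\square$

### Proof of Theorem 3.2

**Reduction to pages.** Each $p^k$ lies in $(0,1]^t$ and sums to $k$. The vector in Line 2 thus gives any set $A$ total exposure at most

$$|A|w_t+\sum_{k<t}(w_k-w_{k+1})\min\{k,|A|\}=W(|A|),$$

with equality for $A=[t]$. By Fact 2.1, Line 2 is feasible.

For any ordering, $w_{\sigma_t(i)}=w_t+\sum_{k<t}(w_k-w_{k+1})\mathbb 1\{\sigma_t(i)\le k\}$. Fix $k<T$, and let $A_t$ be the top $k$ experts of $\sigma_t$. Write $p$ for the vector $p^k$ of round $t$, and set

$$r_t=\sum_{i\in A_t}X_{i,t}-\sum_ip_iX_{i,t}.$$

It suffices to prove that $\sum_{t>k}r_t\le(T-k)\sqrt{k/2}$.

**One page.** Write $\eta=\eta_k$. Let $\Psi_t=\sum_{i\in A_t}\ln(1/q_i)$, where $q$ is the vector $q^k$ at the end of round $t$. Then $\Psi_k=0$ and $\Psi_T\ge0$.

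We have $A_t\subseteq A_{t-1}\cup\{t\}$, and the newcomer has weight $1$ before rescaling. Hence

$$\sum_{i\in A_t}\ln\frac1{p_i}\le\Psi_{t-1}+k\ln\Big(1+\frac1k\Big)\le\Psi_{t-1}+1.$$

Let $z_i=kp_ie^{\eta X_{i,t}}/\sum_jp_je^{\eta X_{j,t}}$. Hoeffding's lemma for the distribution $p/k$ gives

$$\sum_{i\in A_t}\ln\frac1{z_i}\le\sum_{i\in A_t}\ln\frac1{p_i}-\eta r_t+\frac{k\eta^2}8.$$

Finally, $q_i=\min\{1,cz_i\}$ for some $c\ge1$. The numbers $\ln(cz_i/q_i)$ are nonnegative and vanish unless $q_i=1$. Since $q$ and $z$ both sum to $k$, nonnegativity of relative entropy yields

$$\sum_{i\in A_t}\ln\frac{cz_i}{q_i}\le\sum_iq_i\ln\frac{cz_i}{q_i}\le k\ln c.$$

This says that $\Psi_t\le\sum_{i\in A_t}\ln(1/z_i)$. Combining the three steps,

$$\eta r_t\le\Psi_{t-1}-\Psi_t+1+k\eta^2/8.$$

Summing over $t>k$ with $\eta=\sqrt{8/k}$ proves the claim. The second inequality of the theorem follows from summation by parts and $\sqrt j-\sqrt{j-1}\le1/\sqrt j$. $\square$

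## B. Omitted Proofs for Click Feedback

### Proof of Proposition 4.1

Let $D=W(T)-W(T/2)$. We may assume $W(k)\ge D$, since the minimax regret is nonnegative. Set

$$H=\Big\lfloor\log_2\frac T{2k}\Big\rfloor,\qquad\varepsilon=\frac1{140}\sqrt{\frac Hk}.$$

For $T\ge T_0$, we have $H\ge\max\{56,\tfrac12\ln T\}$ and $\varepsilon\le1/28$.

**The instance.** The *final phase* consists of the last $k2^H\in(T/4,T/2]$ rounds. Experts born before it are *veterans* and always have reward $1/2$. The others are *candidates*.

Split the final phase into $2^H$ blocks of $k$ rounds. The $\ell$-th candidate born in each block belongs to *lane* $\ell\in[k]$. A *node* of level $h\in\{0,\dots,H-1\}$ is a dyadic interval of $2^{h+1}$ blocks.

A lane and a node of level $h$ define a *cell*. Its candidates are the $2^h$ members of the lane born in the first half of the node. Its rounds are the $k2^h$ rounds in the second half. Each candidate–round pair lies in at most one cell. The cells of a given candidate have disjoint sets of rounds, which occur in order of increasing level.

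Independently, each cell *marks* a uniformly random one of its candidates with probability $1/H$, and marks nobody otherwise. A candidate is *hot* during the rounds of the lowest cell that marks it, and *retired* afterwards. At all other times it is *cold*. Given the marks, the candidates' rewards are independent Bernoulli variables with means

$$\tfrac12+7\varepsilon\ \text{ (hot)},\qquad\tfrac12\ \text{ (retired)},\qquad\tfrac12-\varepsilon\ \text{ (cold)}.$$

Let $G_0=\sum_tW(t)/2$.

**No policy earns more than $G_0$.** We may assume that the policy is deterministic. It earns $G_0+\varepsilon(7U_{\rm hot}-U_{\rm cold})$, where $U_{\rm hot}$ and $U_{\rm cold}$ are its expected total exposures to hot and cold candidates.

Fix a cell with $m$ candidates and $km$ rounds, and condition on the marks of all other cells. Let $F$ be the set of its candidates that no lower cell marks. For $i\in F$, let $Y_i\in[0,km]$ be the total exposure of $i$ during the rounds of the cell. Consider the interaction up to the end of the cell. Let $\mathbb P_0$ be its law when the cell marks nobody, and $\mathbb P_i$ its law when the cell marks $i$.

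The two environments differ only in the mean of $i$ during the rounds of the cell. By convexity, the Bernoulli divergence satisfies ${\rm kl}(w_jp,w_jq)\le w_j\,{\rm kl}(p,q)\le w_j\frac{(p-q)^2}{q(1-q)}$. The chain rule then gives

$${\rm KL}(\mathbb P_0\|\mathbb P_i)\le342\,\varepsilon^2\,\mathbb E_0Y_i.$$

For any $f$ with values in $[0,1]$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_if}\le\sqrt{\mathbb E_0f}+\|\sqrt{\mathbb P_i}-\sqrt{\mathbb P_0}\|_2$. The square of the last term is at most the KL divergence. Taking $f=Y_i/(km)$, we obtain

$$\mathbb E_iY_i\le2(1+342\varepsilon^2km)\,\mathbb E_0Y_i.$$

The expected hot exposure within the cell is therefore

$$\frac1{Hm}\sum_{i\in F}\mathbb E_iY_i\le\frac2H(1+342\varepsilon^2k)\sum_{i\in F}\mathbb E_0Y_i.$$

With probability at least $1/2$ the cell marks nobody, and then all of $F$ is cold throughout its rounds. So the expected cold exposure within the cell is at least $\frac12\sum_{i\in F}\mathbb E_0Y_i$. Remove the conditioning and sum over the cells, which are disjoint and contain all hot pairs:

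$$7U_{\rm hot}\le\Big(\frac{28}H+\frac{28\cdot342}{140^2}\Big)U_{\rm cold}\le U_{\rm cold}.$$

**A good ordering.** Call a marking cell *maximal* if no marking cell of the same lane has a node strictly containing its node. Call the candidate it marks *chosen*. Within a lane, the nodes of maximal cells are disjoint.

The ordering begins with the chosen candidates. They are sorted by decreasing last round of their nodes, then by decreasing level, then by lane. The veterans come next, followed by the remaining candidates.

At round $t$, each lane has at most one chosen candidate whose node contains $t$. All other awake chosen candidates are retired and rank below these. Hence cold candidates occupy only positions at most $k$ or greater than $T/2$. Their total exposure is at most $W(k)+D$.

To bound the hot exposure, draw $t$ uniformly from the final phase. The nodes containing $t$ form a chain with one node per level. Let $h_\ell$ be the highest level at which lane $\ell$ has a marking cell on this chain, if there is one. That cell is maximal. The vector $(h_\ell)_\ell$ is independent of $t$, and each entry is defined with probability at least $1-1/e$. Let $Q$ be the number of defined entries.

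Sort these $Q$ lanes by decreasing $h_\ell$ and then by index. Since the nodes are nested, this agrees with the ordering. So the chosen candidate of the $r$-th lane, if awake, has position at most $r$.

Given $(h_\ell)_\ell$, round $t$ lies in the second half of this candidate's node with probability $1/2$. In that case the candidate is hot unless a lower cell marked it. Its lower cells lie in the first half of the node, off the chain, so this happens with probability at most $\sum_h2^{-h}/H\le2/H$. By concavity, $W(Q)\ge QW(k)/k$. The expected hot exposure is thus at least

$$\frac12\Big(1-\frac2H\Big)\mathbb EW(Q)\ge\frac12\Big(1-\frac2H\Big)\Big(1-\frac1e\Big)W(k)\ge0.3\,W(k).$$

**Putting everything together.** In expectation, the ordering earns at least

$$G_0+k2^H\varepsilon\big(2.1\,W(k)-W(k)-D\big)\ge G_0+\frac T4\cdot\frac1{140}\sqrt{\frac{\ln T}{2k}}\,\big(W(k)-D\big).$$

Since $560\sqrt2<800$, the proposition follows. $\square$

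### Proof of Theorem 4.2

If $\theta\ln T>W(T)/4$, the stated bound exceeds $TW(T)$ and holds trivially. So assume $\eta=\sqrt{\theta\ln T/W(T)}\le1/2$. Fix an ordering $\sigma$. Let $\sigma'_t$ be the ranking that it induces on the admitted experts at round $t$, and let $G'$ be the total reward of these rankings.

**The cost of subsampling.** If $\sigma_t(i)=j$ and $i$ is admitted, then $\sigma_t'(i)$ is distributed as $1+{\rm Bin}(j-1,\theta)$. Hence

$$\mathbb EG'=\sum_t\sum_{i\le t}\widetilde w_{\sigma_t(i)}X_{i,t}\ge G(\sigma)-T\Lambda(\theta).\tag{4}$$

**The cost of learning.** Condition on all the admission coins, and let $K$ be the number of admitted experts. At round $t$, define for $i\in S$

$$a_i=\Big(1-\frac1{W(T)}\Big)w_{\sigma'_t(i)}+\frac1T.$$

Concavity gives $s/T\le W(s)/W(T)$ for $s\le T$, so $a\in\mathcal P(S)$. In particular, $1/T\le a_i\le1$. We follow the potential $\Phi(a,y)=\sum_{i\in S}(a_iy_i-\ln y_i)$ through one round.

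*Arrival.* The existing coordinates of $a$ can only decrease, which does not increase $\Phi$ because $y>0$. An admitted newcomer adds at most $1$.

*Projection.* First-order optimality in Line 2 gives $\sum_i(y_i-1/b_i)(a_i-b_i)\ge0$. Using $\ln x\le x-1$,

$$\sum_i\frac{a_i}{b_i}\le\sum_ia_iy_i-\sum_i(y_ib_i-1)\le\sum_ia_iy_i-\sum_i\ln(y_ib_i).$$

This says that $\Phi(a,1/b)\le\Phi(a,y)$.

*Update.* Let $\widehat x_i=C_{i,t}/v_i$, whose conditional mean is $X_{i,t}$. Since $b\le v$, we have $0\le\eta b_i\widehat x_i\le\eta\le1/2$. Thus the new $y_i=(1-\eta b_i\widehat x_i)/b_i$ is positive. Using $-\ln(1-x)\le x+x^2$ on $[0,1/2]$, the potential changes by at most

$$-\eta\langle a,\widehat x\rangle+\eta(1+\eta)\langle b,\widehat x\rangle.$$

Initially $\Phi=0$. At the end, each of the $K$ summands is at least $1+\ln a_i\ge1-\ln T$. Summing over the rounds gives

$$\sum_t\langle a,\widehat x\rangle\le(1+\eta)\sum_t\langle b,\widehat x\rangle+\frac{K\ln T}\eta.$$

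Let $L$ be the learner's expected reward. Take expectations, including over the admission coins. Since $b\le v$ and rewards are nonnegative,

$$\Big(1-\frac1{W(T)}\Big)\mathbb EG'\le(1+\eta)L+\frac{\theta T\ln T}\eta.$$

Both $G'$ and $L$ are at most $TW(T)$, so

$$\mathbb EG'-L\le T+\eta TW(T)+\frac{\theta T\ln T}\eta=T+2T\sqrt{\theta W(T)\ln T}.$$

Together with (4), this proves the regret bound.

**Bounding $\Lambda$.** For $\theta=1$ we have $\widetilde w=w$, so $\Lambda(1)=0$. If $w$ is steep, then $w_m\ge jw_j/m$ for all $m\le j$. Therefore

$$\widetilde w_j\ge\theta jw_j\,\mathbb E\Big[\frac1{1+{\rm Bin}(j-1,\theta)}\Big]=w_j\big(1-(1-\theta)^j\big).$$

Let $\Gamma$ be a geometric variable with $\mathbb P(\Gamma\ge j)=(1-\theta)^j$. By Jensen's inequality,

$$\Lambda(\theta)\le\sum_{j\ge1}w_j(1-\theta)^j=\mathbb EW(\Gamma)\le W(\mathbb E\Gamma)\le W(1/\theta).\qquad\square$$
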